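# The Price of Uniform Protection

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much does a designer give up by protecting every individual after every outcome, rather than on average? I study this question for the benchmark prediction privacy measure of T. Liu (2026). I assume that types are independent, that each of the $N$ types moves welfare by at most $1/N$, and that privacy is the designer's only constraint. Suppose a mechanism's outcome shifts beliefs about an individual by $\kappa$ on average. I show that it can be replaced by a mechanism whose outcome is *exactly independent* of each individual's type, at a welfare loss of at most $C\kappa^{\gamma}$. The constants $C,\gamma>0$ do not depend on $N$, the priors, or the sizes of the finite type and outcome spaces. An example shows that $\gamma$ cannot exceed $2/3$; the best exponent remains open. With a privacy budget $\delta\in[\kappa^{1/3},1/8]$, the largest possible loss is of exact order $\kappa/\delta$. The loss need not vanish with $\kappa$ if types are correlated, if welfare is merely bounded, or if the target is differential privacy.

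Keywords: Prediction Privacy, Perfect Privacy, Average-Case Privacy, Shadow Prices

## 1. Introduction

Collective decisions can depend heavily on private data while saying little about any one person. An employer who pairs workers with similar traits, for example, publishes a roster that shows who resembles whom. The roster may nonetheless leave an observer's belief about a typical worker almost unchanged. A regulator must decide whether "typical" and "almost" are good enough.

T. Liu (2026) takes the position that they are not. Under that paper's principle of uniform protection, a violation counts in full even if it is rare or affects few people. The paper closes by proposing that this principle be weakened to give the designer more room. I ask how much the designer could gain from such a weakening.

The natural way to bound the gain is to repair a mechanism that is private on average, but the obvious repairs fail. Adding noise shrinks leakage without removing it. Suppressing the outcomes that expose someone may suppress all of them, since each outcome can expose a different person. Correcting the posteriors one by one breaks the requirement that they average to the prior. Finally, a mechanism that ignores the data can forfeit a constant share of welfare, as it would in the pairing example.

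My main result, Theorem 1, shows that a cheap repair nevertheless exists. It requires independent types and a welfare function that no single type moves by more than $1/N$. The repaired mechanism reveals nothing about any individual's type after any outcome. Its welfare loss is bounded by a fixed power of the original average leakage, uniformly over all such economies.

Theorem 2 limits how far this bound can be improved. Table 1 collects the results.

*Table 1: The largest welfare gap between a mechanism with average leakage at most $\kappa\le1$ and the best mechanism with worst-case loss at most $\delta$, under the assumptions above.*

| Budget | Lower bound | Upper bound |
|---|---|---|
| $0\le\delta\le\min\{\kappa^{1/3},1/8\}$ | $\kappa^{2/3}/200$ | $C\kappa^{\gamma}$ |
| $\kappa^{1/3}\le\delta\le 1/8$ | $\kappa/(200\delta)$ | $C\kappa/\delta$ |

Corollary 1 applies Theorem 1 to uniform protection directly. At any budget, permission to violate the standard for an expected fraction $\rho$ of individuals is worth at most $C\rho^{\gamma/2}$.

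### Related Literature

The privacy measure and the design problem come from T. Liu (2026, Sections 2.3 and 4.1). The measure is an instance of Pufferfish privacy (Kifer and Machanavajjhala, 2014). Average-case counterparts based on mutual information appear in Eilat, Eliaz, and Mu (2021) and Nuradha and Goldfeld (2022). A loss of zero is what Rassouli, Rosas, and Gündüz (2019) call perfect sample privacy. They compute optimal disclosures under that constraint and show that these can be very informative about the dataset as a whole. Strack and Yang (2024) characterize signals that preserve the privacy of given attributes exactly. My question is whether nearly private mechanisms are always close to exactly private ones.

Two classical results give partial answers. Hoffman's (1952) error bound gives a repair cost linear in $\kappa$, with a constant that depends on the economy. Theorem 2 shows that no uniform constant exists. Marton's (1986) inequality is uniform, but it requires the outcome to carry $o(N)$ information about the *entire profile*. I assume only that the outcome says little about individuals taken one at a time. I know of no earlier bound under this assumption that vanishes uniformly in $N$.

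Related conversions are known for differential privacy. Bun, Nelson, and Stemmer (2018) turn approximate guarantees into pure ones for noninteractive local protocols. Lin, Wang, Ma, and Wang (2025) do so in the central model, with a cost that depends on the output space. Both start from a differentially private mechanism and end with a positive budget.

The proofs borrow several ideas:

- Resampling types while preserving their distribution follows Hartline and Lucier (2010).
- The exchange step in Lemma A.1 is a form of cyclic monotonicity (Rochet, 1987).
- Lemma A.6 modifies Marton's sequential coupling.
- Lemma A.4 is an analogue of Talagrand's (1987) majorizing measure lower bound, in a rate–distortion form related to J. Liu (2025). Its sequential construction resembles posterior matching (Shayevitz and Feder, 2011).
- The test in Theorem 2 is in the spirit of fingerprinting arguments (Bun, Ullman, and Vadhan, 2014).

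**Organization of the Paper.** Section 2 sets up the model and states the upper bounds. Section 3 gives the lower bound, Section 4 examines the assumptions, and Section 5 lists open questions. All proofs are in the appendices.

## 2. From Average-Case to Worst-Case Privacy

### 2.1. Model Setup

There are $N$ individuals. Individual $i$ has a type $\theta_i$ in a finite set $T_i$, drawn from a full-support distribution $\mu_i$. Types are independent, so the profile $\theta\in\Theta=\times_iT_i$ has law $\mu=\otimes_i\mu_i$. A mechanism $x:\Theta\to\Delta(S)$ selects a public outcome $s$ from a finite set $S$.

The *benchmark prediction privacy* loss of $x$ is

$$L_{BPP}(x)=\max_{s,\,i,\;t,t'\in T_i}\log\frac{\Pr(s\mid\theta_i=t)}{\Pr(s\mid\theta_i=t')},$$

where $s$ ranges over outcomes of positive probability. The loss is zero exactly when $s$ is independent of each $\theta_i$. I compare it with the *average leakage*

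$$\bar L(x)=\frac1N\sum_{i}\mathbb E\sum_{t\in T_i}\big|\Pr(\theta_i=t\mid s)-\mu_i(t)\big|.$$

By Pinsker's inequality, $\bar L(x)^2\le\frac2N\sum_iI(s;\theta_i)$. The upper bounds below therefore also cover mutual information.

A welfare function $u:\Theta\times S\to\mathbb R$ is *Lipschitz* if changing one coordinate of $\theta$ changes $u(\theta,s)$ by at most $1/N$. One example is the per capita surplus of a pairing $s$, when each pair produces an amount in $[0,1]$ that depends on its two types. Write

$$U(x)=\mathbb E\,u(\theta,s),\qquad U^*(\delta)=\max\{U(x'):L_{BPP}(x')\le\delta\}.$$

Thus $U^*(\delta)$ is the value of Program $(\mathcal P_\delta)$ in T. Liu (2026) when there are no incentive or other feasibility constraints.

**Definition 1.** The *price of uniform protection* $\Pi(\kappa,\delta)$ is the supremum of $U(x)-U^*(\delta)$. The supremum is over all $N$, all finite type and outcome spaces, all product priors, all Lipschitz $u$, and all $x$ with $\bar L(x)\le\kappa$.

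All my repairs take the following form.

**Definition 2.** A *revision* of $(\theta,s)$ is a random profile $\theta'$, jointly distributed with $(\theta,s)$, such that $\theta'\sim\mu$. Its *cost* is $\frac1N\sum_i\Pr(\theta_i'\ne\theta_i)$. The *revised mechanism* $x'$ is the conditional law of $s$ given $\theta'$.

The revised mechanism has the same outcome distribution as $x$. For every Lipschitz $u$ at once, $|U(x')-U(x)|$ is at most the cost. Costs are subadditive when revisions are applied in succession.

### 2.2. Upper Bounds

Throughout, $C$ denotes an absolute constant whose value may change between appearances.

**Theorem 1.** *There is an absolute constant $\gamma\in(0,1/2]$ with the following property. If types are independent, every mechanism $x$ has a revision of cost at most $C\bar L(x)^\gamma$ such that $L_{BPP}(x')=0$. Hence $\Pi(\kappa,\delta)\le C\kappa^\gamma$ for every $\delta\ge0$.*

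Since $L_{BPP}(x)\le\delta$ implies $\bar L(x)\le\min\{2,e^\delta-1\}\le2\delta$, it follows that

$$U^*(\delta)-U^*(0)\le C\delta^\gamma$$

for Lipschitz welfare. A small privacy budget is therefore worth little, however large the economy.

When some worst-case loss is tolerated, a simpler repair has linear cost.

**Proposition 1.** *If types are independent and $\delta\in(0,1]$, every mechanism $x$ has a revision of cost at most $C\bar L(x)/\delta$ such that $L_{BPP}(x')\le\delta$.*

Say that outcome $s$ *violates budget $\delta$ for $i$* if $\Pr(s\mid\theta_i=t)>e^\delta\Pr(s\mid\theta_i=t')$ for some $t,t'\in T_i$.

**Corollary 1.** *Let types be independent, let $u$ be Lipschitz, and let $\delta\ge0$. Suppose the outcome of $x$ violates budget $\delta$ for an expected fraction $\rho$ of individuals. Then $U(x)\le U^*(\delta)+C\rho^{\gamma/2}$.*

**Proof Idea of Theorem 1.** By separation, it is enough to fix shadow prices $p_i(s,t)$ on the privacy constraints and find a cheap revision with nonnegative revenue $\sum_i\mathbb E\,p_i(s,\theta_i')$.

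At each of many scales, I compress $s$ into a low-information summary that approximates these prices. Because the summary carries little information, its relation to the profile can be rewritten by changing few types. This earns revenue on the part of the prices that the summary captures, and it risks a loss on the remainder.

The key inequality says that the attainable revenue at one scale is at least a constant times the *sum* of the risks at all coarser scales. There are then two cases. If revenue covers the risk at some scale, I use that scale. Otherwise the cumulative risk grows geometrically with the scale. The risk at the coarsest scale is then a tiny fraction of the largest possible revenue, and it can be covered by using an expensive revision with small probability.

## 3. A Lower Bound

One might expect that leakage $\kappa$ can be removed by changing an $O(\kappa)$ fraction of types. This is false even for fair coins.

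**Theorem 2.** *For $\kappa\in(0,1]$ and $\delta\in[0,1/8]$,*

$$\Pi(\kappa,\delta)\ge\frac1{200}\min\Big\{\frac\kappa\delta,\ \kappa^{2/3}\Big\},$$

*where $\kappa/0=\infty$. The bound holds with independent uniform binary types. Together with Proposition 1, it gives $\Pi(\kappa,\delta)=\Theta(\kappa/\delta)$ for $\kappa^{1/3}\le\delta\le1/8$.*

In the example, the designer wants to publish one individual's bit plus the number of disagreeing pairs among $n$ fixed pairs of other individuals. This count says nothing about any member of a pair. It shifts beliefs about the first individual by only about $n^{-1/2}$. That shift, however, is a steady trend across the whole range of the count, and removing it requires an expected error of constant size. With $N$ of order $n$, average leakage is of order $N^{-3/2}$, while the welfare loss is at least of order $N^{-1}$.

## 4. Further Discussions of the Assumptions

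Theorem 1 concerns independent types, Lipschitz welfare, and prediction privacy. Changing any one of the three can destroy even its qualitative conclusion.

**Proposition 2.** *Fix any $\kappa>0$ and any finite $\delta\ge0$.*

1. *With conditionally i.i.d. types, there are a Lipschitz $u$ and a mechanism with $\bar L(x)\le\kappa$ and $U(x)-U^*(\delta)\ge1/5$.*
2. *With independent types, there are a $\{0,1\}$-valued $u$ and a mechanism with $\bar L(x)\le\kappa$ and $U(x)-U^*(0)\ge1/12$.*
3. *With independent types, there are a Lipschitz $u$ and a mechanism with $L_{BPP}(x)=0$ whose welfare exceeds that of every $\delta$-differentially private mechanism by at least $1/3$.*

The prior in part 1 has full support on each $T_i$ but not on $\Theta$. Note also that Theorem 1 does not cover the voting application of T. Liu (2026), where signals are correlated, or the matching application, where outcomes must be stable.

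## 5. Concluding Remarks

With independent types and Lipschitz welfare, allowing rare privacy violations can raise an otherwise unconstrained designer's value only slightly. Even exact independence costs only a power of the average leakage. Two questions remain.

**The Exponent.** The $\gamma$ obtained here is very small, and I have not tried to optimize it. I do not know whether $2/3$ is the correct exponent.

**Incentives.** A revision preserves the distributions of types and outcomes, but it need not preserve truth-telling or obedience. The price of uniform protection under those constraints is open.

## References

BUN, M., J. NELSON, AND U. STEMMER (2018): "Heavy hitters and the structure of local privacy," in *Proceedings of PODS*.

BUN, M., J. ULLMAN, AND S. VADHAN (2014): "Fingerprinting codes and the price of approximate differential privacy," in *Proceedings of STOC*.

EILAT, R., K. ELIAZ, AND X. MU (2021): "Bayesian privacy," *Theoretical Economics*, 16, 1557–1603.

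HARTLINE, J. D. AND B. LUCIER (2010): "Bayesian algorithmic mechanism design," in *Proceedings of STOC*.

HOFFMAN, A. J. (1952): "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, 49, 263–265.

KIFER, D. AND A. MACHANAVAJJHALA (2014): "Pufferfish: A framework for mathematical privacy definitions," *ACM Transactions on Database Systems*, 39, 1–36.

LIN, Y., E. WANG, Y.-A. MA, AND Y.-X. WANG (2025): "Purifying approximate differential privacy with randomized post-processing," arXiv:2503.21071.

LIU, J. (2025): "Simple and sharp generalization bounds via lifting," arXiv preprint.

LIU, T. (2026): "Worst-case privacy," working paper, Columbia University.

MARTON, K. (1986): "A simple proof of the blowing-up lemma," *IEEE Transactions on Information Theory*, 32, 445–446.

NURADHA, T. AND Z. GOLDFELD (2022): "Pufferfish privacy: An information-theoretic study," arXiv:2210.12612.

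RASSOULI, B., F. E. ROSAS, AND D. GÜNDÜZ (2019): "Data disclosure under perfect sample privacy," arXiv:1904.01711.

ROCHET, J.-C. (1987): "A necessary and sufficient condition for rationalizability in a quasi-linear context," *Journal of Mathematical Economics*, 16, 191–200.

SHAYEVITZ, O. AND M. FEDER (2011): "Optimal feedback communication via posterior matching," *IEEE Transactions on Information Theory*, 57, 1186–1222.

STRACK, P. AND K. H. YANG (2024): "Privacy-preserving signals," *Econometrica*, 92, 1907–1938.

TALAGRAND, M. (1987): "Regularity of Gaussian processes," *Acta Mathematica*, 159, 99–149.

# Appendices

## A. Proofs of Section 2

All random variables take finitely many values, and logarithms are natural. For a type $\xi\sim\mu_i$ and any random variable $\sigma$, the *bias* of $\xi$ given $\sigma$ is

$$z(\sigma,t)=\frac{\Pr(\xi=t\mid\sigma)}{\mu_i(t)}-1 .$$

The symbols $\bar{\mathbb E}$ and $\overline{\Pr}$ indicate that the argument $t$ is a fresh draw from $\mu_i$, independent of everything else. I use four elementary facts:

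- The bias has $\mu_i$-mean zero for each $\sigma$.
- For any function $\phi$, $\mathbb E\,\phi(\sigma,\xi)=\bar{\mathbb E}[(1+z)\phi]$.
- The likelihood ratio of $\sigma$ between $t$ and $t'$ is $(1+z(\sigma,t))/(1+z(\sigma,t'))$.
- If $\xi'\sim\mu_i$ has bias $z'$, then $\bar{\mathbb E}|z-z'|\le2\Pr(\xi\neq\xi')$.

In this notation, $\bar L(x)=\frac1N\sum_i\bar{\mathbb E}|z_i|$, where $z_i$ is the bias of $\theta_i$ given $s$.

### A.1. Revising One Individual

Fix random variables $(\sigma,\zeta,\xi)$ such that $\xi\sim\mu_i$ is independent of the *context* $\zeta$. A *local revision* is a variable $\xi'$ such that $(\zeta,\xi')$ has the same law as $(\zeta,\xi)$. Let $z$ and $z'$ be the biases of $\xi$ and $\xi'$ given $\sigma$.

Local revisions can be applied to the coordinates of a profile one after another, each time with the current values of the other coordinates in the context. Each step preserves the law of the profile and the biases of all other coordinates.

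**Lemma A.1.** *For each value of $\sigma$, let $f_\sigma:\mathbb R\to\mathbb R_+$ be convex and continuously differentiable, with $f'_\sigma(0)=0$. Let $\xi'$ minimize $\Pr(\xi'\ne\xi)+\bar{\mathbb E}f_\sigma(z')$ over local revisions, and put $g=f_\sigma'(z')$. Then for every $A\ge16$,*

$$\bar{\mathbb E}\big[|z'|\,\mathbf 1\{|g|\ge A\}\big]\le\frac{64}{A}\,\overline{\Pr}\big(|g|>A/8\big).$$

*Proof.* A minimizer exists by compactness.

(Step 1: Exchange) Fix types $t,t^*$ and write $d_\sigma=g(\sigma,t)-g(\sigma,t^*)$. Suppose that the values $(\sigma,\zeta,t)$ and $(\sigma^*,\zeta,t^*)$ of the signal, context, and revised type both have positive probability. Move a small mass $\epsilon$ of $\xi'$ from $t$ to $t^*$ at the first, and from $t^*$ to $t$ at the second. The result is still a local revision, and the objective changes by at most $\epsilon(2+d_{\sigma^*}-d_\sigma)+o(\epsilon)$. Hence $d_\sigma\le d_{\sigma^*}+2$.

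Put $b=A/4+2$. The context has the same law given $\xi'=t$ as given $\xi'=t^*$, so

$$\mathbb E[(d_\sigma-b)_+\mid\xi'=t]\le\mathbb E[(d_\sigma+2-b)_+\mid\xi'=t^*].$$

Writing both sides in terms of biases and rearranging gives

$$\mathbb E\big[(z'(\sigma,t)-z'(\sigma,t^*))(d_\sigma-b)_+\big]\le2\,\mathbb E\big[(1+z'(\sigma,t^*))\mathbf 1\{d_\sigma>A/4\}\big].\tag{1}$$

Average (1) over independent $t,t^*\sim\mu_i$. The event on the right requires $g(\sigma,t)>A/8$ or $g(\sigma,t^*)<-A/8$. In the first case, the weight $1+z'(\sigma,t^*)$ averages to one. In the second, it is at most one. The averaged right side is therefore at most $2\overline{\Pr}(|g|>A/8)$.

(Step 2: The left side) The integrand on the left of (1) is nonnegative, and $(d_\sigma-b)_+\ge A/8$ whenever $d_\sigma\ge A/2$. Fix $\sigma$, and let $\Lambda$ be the average of the integrand over $t,t^*$. Let $m$ be a $\mu_i$-median of $z'(\sigma,\cdot)$. Since $z'$ has mean zero, $\mathbb E_t[z'\mathbf 1\{z'\le m\}]\le0$. So for any $h\ge0$,

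$$\mathbb E_t\big[(h-z')\mathbf 1\{z'\le m\}\big]\ge h/2 .$$

Suppose $|f'_\sigma(m)|\le A/2$. The pairs with $g(\sigma,t)\ge A$ and $z'(\sigma,t^*)\le m$ give $\Lambda\ge\frac A{16}\mathbb E_t[z'\mathbf 1\{g\ge A\}]$. Symmetrically, $\Lambda\ge\frac A{16}\mathbb E_t[|z'|\mathbf 1\{g\le-A\}]$.

Suppose instead that $f'_\sigma(m)<-A/2$. The pairs with $z'(\sigma,t)>0$ and $z'(\sigma,t^*)\le m$ give $\Lambda\ge\frac A{16}\mathbb E_tz'_+=\frac A{32}\mathbb E_t|z'|$. The case $f'_\sigma(m)>A/2$ is symmetric.

In all cases, $\Lambda\ge\frac A{32}\mathbb E_t[|z'|\mathbf 1\{|g|\ge A\}]$. Average over $\sigma$ and combine with Step 1. *Q.E.D.*

**Lemma A.2.** *For each value of $\sigma$, let $J_\sigma$ be a closed interval containing $0$. Put $\Psi=\bar{\mathbb E}\operatorname{dist}(z,J_\sigma)$. For every $\Delta\in(0,1]$, some local revision has $\operatorname{dist}(z',J_\sigma)\le\Delta$ everywhere and $\Pr(\xi'\ne\xi)\le C\Psi/\Delta$.*

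*Proof.* Take $h\in(0,1]$ and $A=2^{15}/h$. Apply Lemma A.1 with

$$f_\sigma(r)=\int_0^{\operatorname{dist}(r,J_\sigma)}A\min\{1,\lambda/h\}\,d\lambda .$$

Comparison with $\xi'=\xi$ shows that $\Pr(\xi'\ne\xi)$ and $\bar{\mathbb E}f_\sigma(z')$ are both at most $A\Psi$. Where $|g|>A/8$, we have $f_\sigma(z')\ge Ah/128$. Hence $\overline{\Pr}(|g|>A/8)\le128\Psi/h$.

Now enlarge each interval by $h$ on both sides. The distance from $z'$ to the enlarged interval is at most $|z'|\mathbf 1\{|g|\ge A\}$. By Lemma A.1, its mean is at most $2^{13}\Psi/(Ah)=\Psi/4$.

Repeat this step with $h=2^{-k}\Delta$ for $k=1,2,\dots$. The total enlargement is at most $\Delta$, and the mean distance after $k$ steps is at most $4^{-k}\Psi$. The total probability of a change is at most

$$\sum_{k\ge1}2^{15+k}\,4^{1-k}\,\Psi/\Delta=2^{17}\Psi/\Delta.$$

Any limit point of the resulting joint laws of $(\sigma,\zeta,\xi,\xi')$ has the required properties. *Q.E.D.*

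*Proof of Proposition 1.* Apply Lemma A.2 to each coordinate in turn, with $\sigma=s$, $J_s=\{0\}$, and $\Delta=\delta/3$. The cost is at most $C\bar L(x)/\delta$. Every likelihood ratio is then at most $(1+\delta/3)/(1-\delta/3)\le e^\delta$. *Q.E.D.*

I also need a version that controls the second moment of the bias.

**Lemma A.3.** *Let $\chi^2=\bar{\mathbb E}z^2$ and $\varepsilon\in(0,1]$. Some local revision $\xi''$ has a bias satisfying $|z''|\le\varepsilon$ and $\bar{\mathbb E}(z'')^2\le C\chi^2$, with $\Pr(\xi''\ne\xi)\le C\chi^2/\varepsilon^3$.*

*Proof.* Apply Lemma A.1 with $f(r)=16r^2/\varepsilon^3$ and $A=16/\varepsilon^2$. Comparison with $\xi'=\xi$ gives $\Pr(\xi'\ne\xi)\le16\chi^2/\varepsilon^3$ and $\bar{\mathbb E}(z')^2\le\chi^2$. The lemma and Markov's inequality give

$$\bar{\mathbb E}\big[|z'|\mathbf 1\{|z'|\ge\varepsilon/2\}\big]\le4\varepsilon^2\,\overline{\Pr}(|z'|>\varepsilon/16)\le2^{10}\chi^2 .$$

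Next apply Lemma A.2 to $\xi'$, with $J=[-\varepsilon/2,\varepsilon/2]$ and $\Delta=\varepsilon/2$. This yields $|z''|\le\varepsilon$ and $\Pr(\xi''\neq\xi')\le C\chi^2/\varepsilon$. Finally,

$$\bar{\mathbb E}(z'')^2=\bar{\mathbb E}[z''z']+\bar{\mathbb E}[z''(z''-z')]\le\tfrac12\bar{\mathbb E}(z'')^2+\tfrac12\chi^2+2\varepsilon\Pr(\xi''\ne\xi'),$$

so $\bar{\mathbb E}(z'')^2\le C\chi^2$. *Q.E.D.*

### A.2. Prices, Summaries, and Drifts

Fix the law of $s$, and fix *prices* $p_i(s,t)$ with $\sum_t\mu_i(t)p_i(s,t)=0$ for all $i$ and $s$. For a profile $y\sim\mu$ jointly distributed with $s$, put

$$\operatorname{Rev}(y)=\sum_i\mathbb E\,p_i(s,y_i).$$

Let $W$ be the largest revenue over all such $y$. Taking $y$ independent of $s$ shows that $W\ge0$.

Let $H(r)=\max_{|w|\le1}(wr-w^2/2)$ be the Huber function. It is convex and continuously differentiable, with $|H'|\le1$ and $rH'(r)=H(r)+H'(r)^2/2$. Its definition gives

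$$|vr|\le\lambda H(r)+\frac{v^2}{2\lambda}\qquad\text{whenever }|v|\le\lambda .\tag{2}$$

**Summaries.** A *summary* is a random variable $c$ jointly distributed with $s$. Its *distortion* is

$$D(c)=\sum_i\min_{\alpha_i,\beta_i}\bar{\mathbb E}H(r_i),\qquad r_i=p_i(s,t)-\alpha_i(s,c)-\beta_i(c,t).$$

Below, $\alpha_i,\beta_i,r_i$ refer to minimizers. They exist because $r_i$ ranges over an affine space and $H$ is coercive. For $\varepsilon\in(0,1/2]$, define

$$R(\varepsilon)=\min_c\Big\{\varepsilon D(c)+\frac{I(s;c)}\varepsilon\Big\}.$$

This minimum is also attained. The objective is the expectation of a function of the posterior $\Pr(s=\cdot\mid c)$. Its distortion part is a finite-valued infimum of linear functions on a simplex, hence continuous, and its information part is continuous too. Carathéodory's theorem then gives a finitely supported optimum.

**Drifts.** An *$\varepsilon$-drift* is a profile $y\sim\mu$, jointly distributed with $s$, such that

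$$\Pr(y_i=t\mid s,y_{<i})=\mu_i(t)\big(1+v_i(s,y_{<i},t)\big),\qquad|v_i|\le\varepsilon .$$

Its *energy* is $\mathcal E=\sum_i\bar{\mathbb E}v_i^2$, and its revenue equals $\sum_i\bar{\mathbb E}[p_iv_i]$. For $\varepsilon\in(0,1/2]$, define

$$V(\varepsilon)=\max_{\varepsilon\text{-drifts}}\big\{\operatorname{Rev}(y)-\mathcal E/\varepsilon\big\}.$$

The maximum exists by compactness. The function $V$ is nondecreasing, and $0\le V\le W$.

Suppose an $\varepsilon$-drift $y$ and a summary $c$ are independent given $s$. Put $\bar v_i(c,y_{<i},t)=\mathbb E[v_i\mid c,y_{<i}]$. Then $\Pr(y_i=t\mid c,y_{<i})=\mu_i(t)(1+\bar v_i)$, with $|\bar v_i|\le\varepsilon$ and $\sum_i\bar{\mathbb E}\bar v_i^2\le\mathcal E$. Since $v_i$ has mean zero in $t$,

$$B:=\sum_i\bar{\mathbb E}[\beta_i\bar v_i]=\sum_i\bar{\mathbb E}[\beta_iv_i]=\operatorname{Rev}(y)-\sum_i\bar{\mathbb E}[r_iv_i].\tag{3}$$

**Lemma A.4.** *For $\varepsilon\in(0,1/2]$, we have $V(\varepsilon)\ge R(\varepsilon)/8$ and*

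$$V(\varepsilon)\ge V(\varepsilon/128^2)+\tfrac18R(\varepsilon)-\tfrac1{16}R(\varepsilon/128).$$

*Proof.* Put $\varepsilon'=\varepsilon/128$, $\varepsilon''=\varepsilon/128^2$, and $h=\varepsilon/8$. Let $y$ attain $V(\varepsilon'')$, with energy $\mathcal E$. Let $c$ attain $R(\varepsilon')$, with $D=D(c)$ and $I=I(s;c)$. Take $y$ and $c$ to be independent given $s$.

(Step 1: A new drift) Keep the law of $(s,c)$, and generate $y'$ one coordinate at a time. Once the law of $(s,c,y'_{<i})$ is defined, minimize $\bar{\mathbb E}H(r_i')$ over

$$r_i'=p_i(s,t)-\alpha(s,c,y'_{<i})-\beta(c,y'_{<i},t).$$

Call the minimum $M_i$, and put $w_i=H'(r_i')$ at a minimizer. The first-order conditions say that $w_i$ has $\mu_i$-mean zero in $t$, and that $\mathbb E[w_i\mid c,y'_{<i}]=0$ for each $t$. Consequently,

$$\bar{\mathbb E}[p_iw_i]=\bar{\mathbb E}[r_i'w_i]=M_i+\tfrac12\bar{\mathbb E}w_i^2 .\tag{4}$$

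Draw $y_i'$ according to

$$\Pr(y_i'=t\mid s,c,y'_{<i})=\mu_i(t)\big(1+\bar v_i(c,y'_{<i},t)+hw_i\big).$$

This is a probability distribution, since the perturbation has mean zero and absolute value at most $\varepsilon''+h\le\varepsilon$.

Conditioning only on $(c,y'_{<i})$ removes $w_i$. So $(c,y')$ has the same law as $(c,y)$, and in particular $y'\sim\mu$. Conditioning only on $(s,y'_{<i})$ shows that $y'$ is an $\varepsilon$-drift.

Write $M=\sum_iM_i$ and $Q=\sum_i\bar{\mathbb E}w_i^2$. The functions $\bar v_i$ and $w_i$ are orthogonal, so

$$\sum_i\bar{\mathbb E}(\bar v_i+hw_i)^2\le\mathcal E+h^2Q .\tag{5}$$

By Jensen's inequality, this also bounds the energy of $y'$.

(Step 2: A new summary) The pair $(c,y')$ is a summary with distortion at most $M$. Each term $I(s;y_i'\mid c,y'_{<i})$ is at most the expected Kullback–Leibler divergence of $\Pr(y_i'=\cdot\mid s,c,y'_{<i})$ from $\mu_i$. That divergence is at most the $\chi^2$-divergence. The chain rule and (5) therefore give

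$$R(\varepsilon)\le\varepsilon M+(I+\mathcal E+h^2Q)/\varepsilon .\tag{6}$$

(Step 3: Revenue) By (4) and the equality in law of $(c,y')$ and $(c,y)$,

$$\operatorname{Rev}(y')=B+\sum_i\bar{\mathbb E}\big[r_i\,\bar v_i(c,y'_{<i},t)\big]+hM+hQ/2 .$$

Substitute (3), and bound both residual sums by (2) with $\lambda=4\varepsilon''$:

$$\operatorname{Rev}(y')\ge\operatorname{Rev}(y)-8\varepsilon''D-\frac{\mathcal E}{4\varepsilon''}+hM+\frac{hQ}2 .$$

Now subtract the energy penalty using (5), and bound $hM=\varepsilon M/8$ from below using (6):

$$V(\varepsilon)\ge\Big[\operatorname{Rev}(y)-\Big(\frac1{4\varepsilon''}+\frac9{8\varepsilon}\Big)\mathcal E\Big]+\frac{R(\varepsilon)}8-\Big[8\varepsilon''D+\frac I{8\varepsilon}\Big]+\Big(\frac12-\frac9{64}\Big)hQ .$$

The first bracket is at least $V(\varepsilon'')$. The second is at most $R(\varepsilon')/16$. The last term is nonnegative. This proves the second claim.

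For the first claim, run the same construction with $c$ constant and $y$ independent of $s$. Then $v=\bar v=0$ and $I=\mathcal E=0$. Both residual sums vanish, so the term in $D$ does not arise, and we obtain $V(\varepsilon)\ge R(\varepsilon)/8$. *Q.E.D.*

### A.3. Imitating a Drift at Low Cost

Let $q^-$ and $q^+$ be random nonnegative functions on $T_i$, and put $\bar q=\sum_t\mu_i(t)q^+(t)$. Assume $q^-+\bar q\le1$. A *$(q^-,q^+)$-move* turns $\xi$ into $\xi'$ using fresh randomness:

- With probability $q^-(\xi)$, redraw the type from $\mu_i$.
- For each $t$, jump to $t$ with probability $\mu_i(t)q^+(t)$.
- Otherwise keep $\xi$.

**Lemma A.5.** *Suppose $\xi$ and $\xi'$ both have law $\mu_i$, and the bias of $\xi$ given $\sigma$ satisfies $|z|\le1$. Put $b^2=\mathbb E\,q^-(\xi)^2+\bar{\mathbb E}(q^+)^2$. Then $\Pr(\xi'\ne\xi)\le2b$ and $\bar{\mathbb E}(z'-z)^2\le16b^2$. If $q^-,q^+\le\varepsilon$, then also $|z'-z|\le4\varepsilon$.*

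*Proof.* A change has probability at most $\mathbb E\,q^-(\xi)+\mathbb E\,\bar q\le2b$. Computing $\Pr(\xi'=t\mid\sigma)$ gives

$$z'-z=-(1+z)\,\mathbb E[q^-(\xi)+\bar q\mid\sigma,\xi=t]+\mathbb E[q^-(\xi)+q^+(t)\mid\sigma].$$

The uniform bound follows directly. For the second moment, use $(1+z)^2\le2(1+z)$ and Jensen's inequality. The first term then has mean square at most $2\,\mathbb E(q^-(\xi)+\bar q)^2\le4b^2$ under $\bar{\mathbb E}$. The second has mean square at most $2b^2$. *Q.E.D.*

**Lemma A.6.** *There is an absolute constant $K\ge5$ with the following property. Suppose the bias of each $\theta_i$ given $s$ is at most $\eta\le1$ in absolute value, and let $\varepsilon\in(0,1/2]$. Put $X=\eta^2+\varepsilon R(\varepsilon)/N$. Then some revision $\theta'$ has cost at most $C(\sqrt X+X/\varepsilon^3+\varepsilon)$ and satisfies*

$$\operatorname{Rev}(\theta')\ge V(\varepsilon)-2KR(\varepsilon)-\eta^2N/\varepsilon .$$

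*Proof.* Let $y$ attain $V(\varepsilon)$, with energy $\mathcal E$. Let $c$ attain $R(\varepsilon)$, with $D=D(c)$ and $I=I(s;c)\le\varepsilon R(\varepsilon)$. Take $\theta$, $y$, and $c$ to be independent given $s$. Put $Y=\eta^2N+I\le NX$.

All biases in this proof are taken given $\sigma=(s,c)$. For $\theta$, they coincide with the biases given $s$.

(Step 1: Make the profile independent of $c$) Let $\ell_i(t)=\Pr(\theta_i=t\mid c,\theta_{<i})/\mu_i(t)$ and $\tau_i=\sum_t\mu_i(t)(1-\ell_i(t))_+$. Obtain $\theta_i^{(1)}$ from $\theta_i$ by the move

$$q^-=\frac{(1-1/\ell_i)_+}{1+\tau_i},\qquad q^+=\frac{(1-\ell_i)_+}{1+\tau_i},$$

with $q^-=0$ where $\ell_i=0$. Here $\bar q=\tau_i/(1+\tau_i)$, so the move is well defined. Given $(c,\theta_{<i},\theta^{(1)}_{<i})$, the density of $\theta^{(1)}_i$ with respect to $\mu_i$ is

$$\frac{\min\{\ell_i,1\}+\tau_i+(1-\ell_i)_+}{1+\tau_i}=1 .$$

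Thus $\theta^{(1)}$ has law $\mu$ and is independent of $c$.

Taylor's theorem gives $\ell\log\ell-\ell+1\ge(\ell-1)^2/(2\max\{\ell,1\})$. The quantities $b_i$ of Lemma A.5 therefore satisfy

$$\sum_ib_i^2\le\sum_i\bar{\mathbb E}\frac{(\ell_i-1)^2}{\max\{\ell_i,1\}}\le2\sum_iI(\theta_i;c,\theta_{<i})=2I(\theta;c)\le2I .$$

The equality uses independence of types, and the last inequality is data processing. By Lemma A.5, this step costs at most $C\sqrt{I/N}$, and $\sum_i\bar{\mathbb E}(z_i^{(1)})^2\le CY$.

(Step 2: Bound the biases uniformly) Apply Lemma A.3 to each coordinate in turn, with $c$ and the other coordinates as the context. The resulting profile $\theta^{(2)}$ has law $\mu$ and is still independent of $c$. It satisfies $|z_i^{(2)}|\le\varepsilon$ and $\sum_i\bar{\mathbb E}(z_i^{(2)})^2\le CY$. This step costs at most $CY/(N\varepsilon^3)$.

(Step 3: Install the drift) For $i=1,\dots,N$, obtain $\theta_i^{(3)}$ from $\theta_i^{(2)}$ by a move. Take $q^+$ and $q^-$ to be the positive and negative parts of $\bar v_i(c,\theta^{(3)}_{<i},\cdot)$.

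Given $(c,\theta^{(2)}_{<i},\theta^{(3)}_{<i})$, the type $\theta^{(2)}_i$ has law $\mu_i$. Hence $\theta_i^{(3)}$ has conditional density $1+\bar v_i$, and $(c,\theta^{(3)})$ has the same law as $(c,y)$. For these moves, $b_i^2=\bar{\mathbb E}\bar v_i^2$. By Lemma A.5, this step costs at most $2\varepsilon$, and

$$|z_i^{(3)}|\le5\varepsilon,\qquad\sum_i\bar{\mathbb E}(z_i^{(3)})^2\le C_0(Y+\mathcal E)$$

for an absolute constant $C_0$. Set $\theta'=\theta^{(3)}$. The three costs sum to at most the stated bound.

(Step 4: Revenue) Expand $\operatorname{Rev}(\theta')=\sum_i\bar{\mathbb E}[(\alpha_i+\beta_i+r_i)z_i^{(3)}]$. The $\alpha_i$ terms vanish because biases have mean zero. The $\beta_i$ terms depend only on the law of $(c,\theta')$, so they sum to $B$. By (3),

$$\operatorname{Rev}(\theta')=\operatorname{Rev}(y)-\sum_i\bar{\mathbb E}[r_iv_i]+\sum_i\bar{\mathbb E}[r_iz_i^{(3)}].$$

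Take $K=\max\{5,(C_0+1)/2\}$, and apply (2) to both sums with $\lambda=K\varepsilon$:

$$\operatorname{Rev}(\theta')\ge\operatorname{Rev}(y)-2K\varepsilon D-\frac{\mathcal E+Y}\varepsilon\ge V(\varepsilon)-2KR(\varepsilon)-\frac{\eta^2N}\varepsilon .$$

*Q.E.D.*

### A.4. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Put $\eta=\sqrt{\bar L(x)}$. If $\eta=0$, there is nothing to prove. If $\eta>2^{-8}$, draw $\theta'$ independently of $s$, at a cost of at most one. So assume $0<\eta\le2^{-8}$.

Apply Lemma A.2 to each coordinate with $\sigma=s$, $J_s=\{0\}$, and $\Delta=\eta$. This costs at most $C\eta$. We may therefore assume that all biases of $\theta$ given $s$ are at most $\eta$ in absolute value. Define

$$\gamma_0=\frac{\log\big(1+\frac1{64K}\big)}{8\log128}<\frac18 .$$

It suffices to find a revision with zero biases and cost at most $C\eta^{\gamma_0}$. The theorem then holds with $\gamma=\gamma_0/2$.

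(Step 1: Separation) Fix a cost bound. The bias arrays $(z_i')_i$ of the revisions within that bound form a compact convex set. This set lies in the space of arrays with mean zero in $t$. If it does not contain zero, some prices give every such revision a revenue $\sum_i\bar{\mathbb E}[p_iz_i']<0$. It is therefore enough to find, for arbitrary prices, a revision with nonnegative revenue and cost at most $C\eta^{\gamma_0}$.

If $\operatorname{Rev}(\theta)\ge0$, take $\theta'=\theta$. Otherwise $W>0$. To see this, let $P$ be the law of $(s,\theta)$, and let $P_0$ be the product of its two marginals. For small $\lambda>0$, the measure $(1+\lambda)P_0-\lambda P$ is a distribution with the same marginals and positive revenue. Rescale the prices so that $W=\eta N$.

(Step 2: Scales) Let $\varepsilon_j=128^j\eta^{1/4}$ for $0\le j\le k$, where $k=\lfloor\log(1/\eta)/(8\log128)\rfloor$. Then $\eta^{1/4}\le\varepsilon_j\le\eta^{1/8}\le1/2$. Write $V_j=V(\varepsilon_j)$, $R_j=R(\varepsilon_j)$, and $\Sigma_j=R_0+\dots+R_j$.

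Lemma A.4 gives $R_j\le8W=8\eta N$. At scale $\varepsilon_j$, Lemma A.6 therefore applies with $X\le\eta^2+8\varepsilon_j\eta$. It provides a revision of cost at most $C\eta^{1/8}$ whose revenue is at least

$$V_j-2KR_j-\eta^{3/4}W.\tag{7}$$

Lemma A.4 also gives $V_0\ge R_0/8$, $V_1\ge R_1/8$, and $V_l-V_{l-2}\ge R_l/8-R_{l-1}/16$ for $2\le l\le k$. Summing yields $V_j+V_{j-1}\ge\Sigma_j/16$ for $1\le j\le k$. Since $V$ is nondecreasing,

$$\Sigma_j/32\le V_j\le W\qquad(0\le j\le k).\tag{8}$$

(Step 3: Two cases) Suppose $\Sigma_j\ge64KR_j$ for some $j$. By (8), expression (7) is then at least $-\eta^{3/4}W$ at that $j$.

Otherwise, $R_j>\Sigma_{j-1}/(64K)$ for all $1\le j\le k$. It follows that

$$R_0\le\Big(1+\frac1{64K}\Big)^{-k}\Sigma_k\le C\eta^{\gamma_0}W .$$

Expression (7) is then at least $-C\eta^{\gamma_0}W$ at $j=0$.

In either case, some revision has cost at most $C\eta^{1/8}$ and revenue at least $-\pi W$, where $\pi=C\eta^{\gamma_0}$. With probability $\min\{\pi,1\}$, replace it by a revision with revenue $W$. The mixture has nonnegative revenue, and its cost is larger by at most $\pi$. *Q.E.D.*

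*Proof of Corollary 1.* Assume $\rho>0$. If $\delta\le\sqrt\rho$, then $\bar L(x)\le2\rho+2\delta\le4\sqrt\rho$, and Theorem 1 applies.

Now let $\delta>\sqrt\rho$, so that $\tanh(\delta/2)\ge\sqrt\rho/3$. For each $i$, put $J_s=\{0\}$ if $s$ violates the budget for $i$. Otherwise let $J_s$ be the convex hull of the values of $z_i(s,\cdot)$. In both cases, $1+J_s=[m,M]$ with $M\le e^\delta m$. The average of $\Psi$ across individuals is at most $2\rho$.

Apply Lemma A.2 to each coordinate with $\Delta=\rho^{3/4}/3$. Then redraw each coordinate independently from its prior with probability $\pi=\rho^{1/4}$. The total cost is at most $C\rho^{1/4}\le C\rho^{\gamma/2}$. Every final value of $1+z_i(s,\cdot)$ lies between

$$(1-\pi)m-\Delta+\pi\qquad\text{and}\qquad(1-\pi)M+\Delta+\pi .$$

Since $\Delta\le\pi\tanh(\delta/2)$, we have $(e^\delta+1)\Delta\le(e^\delta-1)\pi$. The second number is therefore at most $e^\delta$ times the first, and $L_{BPP}(x')\le\delta$. *Q.E.D.*

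## B. Proofs of Section 3

*Proof of Theorem 2.* Set

$$n=\big\lfloor\min\{(8\delta)^{-2},\kappa^{-2/3}\}\big\rfloor\ge1,\qquad N=\big\lceil3/(\kappa\sqrt n)\big\rceil .$$

Since $\kappa n^{3/2}\le1$, we have $2n+1\le N\le4/(\kappa\sqrt n)$. Let types be independent and uniform on $\{0,1\}$. Define

$$Y=\sum_{j=1}^n\mathbf 1\{\theta_{2j}\ne\theta_{2j+1}\},\qquad Z=\theta_1+Y,\qquad u(\theta,s)=-\frac{|s-Z|}N,$$

with $S=\{0,\dots,n+1\}$. This $u$ is Lipschitz. Let $x$ announce $s=Z$, so that $U(x)=0$.

(Step 1: Leakage) The count $Z$ is independent of $\theta_i$ for each $i\ge2$. Since $Y$ is binomial and hence unimodal,

$$\bar{\mathbb E}|z_1|=\frac12\sum_s\big|\Pr(Y=s-1)-\Pr(Y=s)\big|=\max_s\Pr(Y=s)\le\frac1{\sqrt n}.$$

Thus $\bar L(x)\le1/(N\sqrt n)\le\kappa$.

(Step 2: A test) Let $h(s)$ be $(s-n/2)/(2\sqrt n)$, truncated to $[-1,1]$. By Chebyshev's inequality,

$$\mathbb E[h(Z)\mid\theta_1=1]-\mathbb E[h(Z)\mid\theta_1=0]\ge\frac{\Pr(|Y-n/2|\le\sqrt n)}{2\sqrt n}\ge\frac3{8\sqrt n}.$$

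Now let $s$ be the outcome of any mechanism with $L_{BPP}\le\delta$. Then

$$\mathbb E[h(s)\mid\theta_1=1]-\mathbb E[h(s)\mid\theta_1=0]\le\sum_s\big|\Pr(s\mid\theta_1=1)-\Pr(s\mid\theta_1=0)\big|\le2\tanh(\delta/2)\le\delta .$$

The two left sides differ by at most $2\,\mathbb E|h(s)-h(Z)|\le\mathbb E|s-Z|/\sqrt n$. Therefore $\mathbb E|s-Z|\ge3/8-\delta\sqrt n\ge1/4$, and

$$U(x)-U^*(\delta)\ge\frac1{4N}\ge\frac{\kappa\sqrt n}{16}\ge\frac1{128\sqrt2}\min\Big\{\frac\kappa\delta,\kappa^{2/3}\Big\}.$$

Since $128\sqrt2<200$, the claim follows. *Q.E.D.*

## C. Proofs of Section 4

*Proof of Proposition 2.* (Part 1: Correlated types) Let $\omega_1,\omega_2$ be independent and uniform on $\mathbb Z_m$, and put $\omega_3=\omega_1+\omega_2$. Each individual independently receives role $1$, $2$, or $3$, with probabilities $(1-q)/2$, $(1-q)/2$, and $q$. An individual with role $r$ has type $(r,\omega_r)$. Let $S=\mathbb Z_m$ and

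$$u(\theta,s)=N^{-2}\,\#\{(i,j):\theta_i=(1,k),\ \theta_j=(2,s-k)\text{ for some }k\}.$$

Each individual belongs to fewer than $N$ counted pairs, so $u$ is Lipschitz. If $N_r$ individuals have role $r$, then almost surely $u=\mathbf 1\{s=\omega_3\}N_1N_2/N^2\le\frac14\mathbf 1\{s=\omega_3\}$.

Let $x$ draw $s$ from the conditional law of $\omega_3$ given $\theta$, so that $(\theta,s)$ has the law of $(\theta,\omega_3)$. Only types with role 3 have nonzero bias. Hence $\bar L(x)\le2q$. Also, $U(x)=(1-1/N)(1-q)^2/4$.

For any mechanism with $L_{BPP}\le\delta$ and any $i$,

$$\Pr(s=\omega_3,\ i\text{ has role }3)=\frac qm\sum_k\Pr\big(s=k\mid\theta_i=(3,k)\big)\le\frac{qe^\delta}m .$$

Average over $i$ and use $\mathbb E|N_3/N-q|\le\sqrt{q/N}$. This gives $\Pr(s=\omega_3)\le e^\delta/m+1/\sqrt{qN}$. Taking $q$ small, and then $m$ and $N$ large, makes the welfare gap arbitrarily close to $1/4$.

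(Part 2: Bounded welfare) Let $N$ be odd, let types be independent and uniform on $\{-1,1\}$, and put $Z=\sum_i\theta_i$. Take $S=\{-1,1\}$ and $u=\mathbf 1\{s=\operatorname{sign}Z\}$. Majority rule has welfare one and average leakage $O(N^{-1/2})$.

Any mechanism with zero loss satisfies $\mathbb E[sZ]=0$. Hence

$$\mathbb E|Z|=2\,\mathbb E\big[|Z|\mathbf 1\{s\ne\operatorname{sign}Z\}\big]\le2\sqrt{N\Pr(s\ne\operatorname{sign}Z)} .$$

Hölder's inequality and $\mathbb EZ^4\le3N^2$ give $\mathbb E|Z|\ge\sqrt{N/3}$. The mechanism therefore errs with probability at least $1/12$.

(Part 3: Differential privacy) Let $N$ be even, and let types be independent and uniform on $\mathbb Z_m$. An outcome is a list of $N/2$ elements of $\mathbb Z_m$, and

$$u=\frac1N\#\{j:s_j=\theta_{2j-1}+\theta_{2j}\}.$$

This $u$ is Lipschitz. Publishing the true sums has $L_{BPP}=0$ and welfare $1/2$.

Under $\delta$-differential privacy, changing $\theta_{2j}$ with the other types held fixed changes the probability of any value of $s_j$ by a factor of at most $e^\delta$. So each $s_j$ is correct with probability at most $e^\delta/m$, and welfare is at most $e^\delta/(2m)$. Take $m\ge3e^\delta$. *Q.E.D.*
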